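\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{construction}[theorem]{Construction}
\theoremstyle{remark}
\newtheorem{problem}[theorem]{Problem}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\NExt}{NExt}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\nxt}{next}
\DeclareMathOperator{\prv}{prev}
\DeclareMathOperator{\pop}{pop}
\DeclareMathOperator{\push}{push}
\newcommand{\MCL}{\ensuremath{\mathsf{MCL}}}
\newcommand{\CL}{\ensuremath{\mathsf{CL}}}
\newcommand{\Sw}{\mathsf{Sw}}
\newcommand{\lattice}{\mathscr L_N}
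\newcommand{\Op}{\mathcal O}
\newcommand{\aga}{\mathsf a}
\newcommand{\agb}{\mathsf b}
\title[Intervals in the lattice of coalition logics]{Intervals in the Lattice of Coalition Logics:\\ Finite Axioms and Recursive Presentations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\begin{abstract}
Let $\lattice$ be the lattice of logics between minimal coalition logic (\MCL) and classical coalition logic (\CL), for a finite set $N$ of at least two agents. We determine its intervals up to isomorphism. Those with finitely axiomatizable endpoints are exactly the ideal lattices of recursively presented bounded distributive semilattices. The principal intervals $[L,\CL]$, for arbitrary $L$, are exactly the ideal lattices of countable bounded distributive semilattices. We also treat principal intervals of finitely axiomatizable logics in which a reachable violation of \CL\ can always be found within a fixed number of rounds. These are exactly the lattices of the first kind in which two compact elements joining to the top have a computable compact meet. The same condition characterizes the extension lattices of finitely axiomatizable normal bimodal logics. As consequences, coherence of $[L,\CL]$ is a $\Pi^0_4$-complete property of finite axiomatizations, and the first-order theory of $\lattice$ is many-one equivalent to true second-order arithmetic.
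\end{abstract}

\maketitle

\section{Introduction}

In coalition logic, $[C]\varphi$ says that the group $C$ of agents has a joint action that brings about $\varphi$. Pauly's system \CL\ describes this notion for serial, deterministic games in which agents choose independently \cite{Pauly}. Li and Ju dropped all three assumptions, obtaining \MCL, and axiomatized their other combinations \cite{LiJu25,LiJu26}. Wang and Dou \cite{WD} then began the study of the lattice
\[
\lattice=[\MCL,\CL]
\]
of all logics in between, for a finite set $N$ of at least two agents. They constructed infinitely many coatoms. They also showed that $\lattice$ is not \emph{coherent}: two finitely axiomatizable logics may have an intersection that is not finitely axiomatizable. They asked which finitely axiomatizable $L$ have a coherent interval $[L,\CL]$ \cite[Problem~7.3]{WD}. Behind this lies a more basic question: which lattices can lie between two finitely axiomatized accounts of strategic ability?

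Our main result answers that question. The compact elements of such an interval form a bounded distributive semilattice, with computable joins and a recursively enumerable order. Theorem~\ref{thm:finite} shows that there is no other constraint:
\[
\begin{gathered}
D\cong[L,L']\text{ for some finitely axiomatizable }L\subseteq L'\text{ in }\lattice\\
\Longleftrightarrow\quad D\cong\Id S\text{ for a recursively presented bounded distributive semilattice }S.
\end{gathered}
\]
Axioms for $L$ can be computed from a presentation of $S$, and $L'$ can be taken to be the only coatom above $L$. Every logic in the resulting interval contains the seriality and determinism axioms and is complete for a class of games.

A second group of results concerns intervals whose upper end is \CL\ itself. For arbitrary $L$, the intervals $[L,\CL]$ are exactly the distributive algebraic lattices with countably many compact elements and compact top (Theorem~\ref{thm:arbitrary}). For finitely axiomatizable $L$ a new constraint appears. Call a recursively presented lattice \emph{effectively top-coherent} if two compact elements whose join is the top always have a compact meet, which can be computed. Call $L$ \emph{prompt} if every state of its canonical model that reaches a violation of \CL\ reaches one within a fixed number of rounds. Theorem~\ref{thm:principal} shows that the intervals $[L,\CL]$ with $L$ finitely axiomatizable and prompt are exactly the effectively top-coherent lattices. It also shows, without any assumption of promptness, that
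\[
D\times D\cong[L,\CL]\text{ for a finitely axiomatizable }L
\quad\Longleftrightarrow\quad D\text{ is effectively top-coherent}.
\]
These same lattices are exactly the lattices of normal extensions of finitely axiomatizable normal bimodal logics.

It follows that coherence of $[\MCL+\theta,\CL]$ is a $\Pi^0_4$-complete property of $\theta$ (Corollary~\ref{cor:coherence}). Thus no criterion of the kind sought by Wang and Dou can be arithmetically simpler than the definition. Moreover, the first-order theory of $\lattice$ has the complexity of true second-order arithmetic (Corollary~\ref{cor:theory}).

The closest precedents are in equational and first-order logic. Je\v zek represented every algebraic lattice with countably many compact elements as an interval of equational theories \cite{Jezek}. Lattices of extensions in infinite signatures are constructed in \cite{JPT}, and the possible cardinalities of intervals are studied in \cite{ABT}. Our subject is what finitely many axioms can achieve. In this respect the models are Higman's embedding theorem \cite{Higman} and the Hanf--Peretyat'kin theorem that every recursively axiomatizable first-order theory has the Lindenbaum algebra of a finitely axiomatizable one \cite{Hanf,Per}. We know of no earlier description of this kind for lattices of modal or coalition logics.

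Several ingredients are borrowed. Our use of finite graphs adapts Bergman's representation of countable distributive semilattices (see \cite{GW}) and the graph covers of \cite{GM}. Functional modalities were used to encode Thue processes by Kracht \cite{Kracht}, and making a machine reversible by recording its history is due to Bennett \cite{Bennett}. One of our two local games is taken from \cite[Construction~4.1]{WD}. Effective subshifts can be simulated by finitely many local rules \cite{Hochman}, even with minimality preserved \cite{DR}. Here, however, the whole lattice of subsystems must be preserved, and neither infinite computations nor quotients of frames may create further logics. This is the main new step.

Section~\ref{sec:prelim} fixes terminology, and Section~\ref{sec:nec} proves the necessary conditions. We then pass from semilattices to subshifts (Section~\ref{sec:subshift}), from subshifts to finitely many axioms (Section~\ref{sec:machine}), and from these to games (Section~\ref{sec:games}). The interval theorems are assembled in Section~\ref{sec:main}, and Section~\ref{sec:scope} records what remains open.

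\section{Coalition logics and presentations of lattices}\label{sec:prelim}

Fix distinct agents $\aga,\agb\in N$. Formulas are built from variables by Boolean connectives and operators $[C]$ for $C\subseteq N$. A \emph{logic} is a set of formulas that contains the tautologies and
\[
[\varnothing](p\to q)\to([C]p\to[C]q),\qquad
[C]p\to[C']p\quad(C\subseteq C'),\qquad \neg[C]\bot,
\]
and is closed under modus ponens, substitution, and the rule $\varphi/([C]\psi\to[\varnothing]\varphi)$. The least logic is \MCL, and $L+\Gamma$ is the least logic containing $L\cup\Gamma$. Let $\chi$ be the conjunction of the finitely many formulas
\[
[C]\top,\qquad [C]p\wedge[C']q\to[C\cup C'](p\wedge q)\quad(C\cap C'=\varnothing),\qquad
[C](p\vee q)\to[C]p\vee[N]q,
\]
called Ser, IA and Det. Then $\CL=\MCL+\chi$. Auxiliary logics below need not be contained in \CL.

A \emph{game frame} assigns to each state and each full action profile a set of outcome states. The profile is available if this set is nonempty. The outcomes of a joint action of $C$ are those of its full extensions, and $[C]\varphi$ holds if some joint action of $C$ has a nonempty set of outcomes, all satisfying $\varphi$. The formulas valid in a class of frames form a logic; such logics are called \emph{game-complete}. The logic \CL\ is game-complete \cite{Pauly,LiJu26}.

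Put $\Box\varphi=[\varnothing]\top\to[\varnothing]\varphi$ and $\Box^{\le n}\varphi=\bigwedge_{i\le n}\Box^i\varphi$, with duals $\Diamond$ and $\Diamond^{\le n}$. By \cite[Section~2]{WD}, $\Box$ is a normal modality and every logic admits replacement of equivalents. Moreover, a superset of \MCL\ closed under modus ponens and substitution is a logic if and only if it is closed under $\varphi/\Box\varphi$.

Let $W_L$ be the set of maximal $L$-consistent sets, with the canonical accessibility relation of $\Box$. Reachability includes paths of length zero. A point of $W_L$ is \emph{$\varphi$-bad} if it omits some substitution instance of $\varphi$.

\begin{lemma}[Deduction]\label{lem:ded}
We have $\eta\in L+\Gamma$ if and only if $\Box^{\le n}\xi\to\eta\in L$ for some $n$ and some conjunction $\xi$ of instances of members of $\Gamma$. In that case every $\eta$-bad point of $W_L$ reaches, within $n$ steps, a point that is $\varphi$-bad for some $\varphi\in\Gamma$. The lattice of all logics is distributive.
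\end{lemma}
\begin{proof}
The formulas $\eta$ with the stated property lie in $L+\Gamma$, include $L\cup\Gamma$, and are closed under modus ponens, substitution and necessitation. This proves the equivalence. A point omitting an instance of $\eta$ omits the corresponding instance of $\Box^{\le n}\xi$, which gives the second assertion. Finally, if $\eta\in(L+L_1)\cap(L+L_2)$, there are $\varphi_i\in L_i$ with $\varphi_i\to\eta\in L$. Since $\varphi_1\vee\varphi_2\in L_1\cap L_2$, we get $\eta\in L+(L_1\cap L_2)$.
\end{proof}

A \emph{semilattice} is a join-semilattice with $0$; it is \emph{bounded} if it has a top $1$. It is \emph{distributive} if $a\le b\vee c$ implies $a=b'\vee c'$ for some $b'\le b$ and $c'\le c$. A \emph{prime filter} is a nonempty, upward closed, downward directed set whose complement is an ideal. We use two standard facts \cite[Section~II.5]{Gratzer}. The distributive algebraic lattices are, up to isomorphism, the ideal lattices $\Id S$ of distributive semilattices, and $S$ is recovered as the set of compact elements. In a distributive semilattice, an element outside an ideal lies in a prime filter disjoint from that ideal.

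\begin{definition}
A \emph{recursive presentation} of a semilattice $S$ is an enumeration $s_0,s_1,\dots$ of $S$, possibly with repetitions, such that joins are computable on indices and the relation $s_i\le s_j$ is recursively enumerable. Indices of the bounds are part of the data.

A bounded $S$ is \emph{top-coherent} if any $a,b$ with $a\vee b=1$ have a greatest lower bound in $S$. It is \emph{effectively top-coherent} if, in some recursive presentation, a partial computable function finds an index of that bound from indices of any such $a,b$.

A lattice is called \emph{recursively presented}, or \emph{effectively top-coherent}, if it is isomorphic to $\Id S$ for a bounded distributive $S$ with that property.
\end{definition}

Write $S\oplus1$ for $S$ with a new top adjoined. This operation preserves distributivity, and $\Id(S\oplus1)\cong(\Id S)\oplus1$. In $S\oplus1$, a join equals the top only if one of its arguments does. Hence $S\oplus1$ is always top-coherent, and effectively so, uniformly, when $S$ is recursively presented.

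\section{Necessary conditions on intervals}\label{sec:nec}

\begin{proposition}\label{prop:basic}
Every interval $[L,L']$ of $\lattice$ is a distributive algebraic lattice with countably many compact elements. Its top is compact if $L'$ is finitely axiomatizable. It is recursively presented if both endpoints are finitely axiomatizable.
\end{proposition}
\begin{proof}
Distributivity comes from Lemma~\ref{lem:ded}. Since derivations are finite, the interval is algebraic and its compact elements are the logics $L+\varphi$ with $\varphi\in L'$. If both endpoints are finitely axiomatizable, enumerate these $\varphi$. Joins are given by conjunction, and the relation $\varphi\in L+\psi$ is recursively enumerable.
\end{proof}

The noncompact meets of \cite[Theorem~6.4]{WD} come from two violations of \CL\ separated by a long stretch of classical play. The next definition bounds such stretches.

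\begin{definition}
A logic $L\in\lattice$ is \emph{prompt} if there is $r$ such that every point of $W_L$ that reaches a $\chi$-bad point reaches one within $r$ steps.
\end{definition}

\begin{proposition}[Meets of pairs joining to the top]\label{prop:prompt}
If $L\in\lattice$ is finitely axiomatizable and prompt, then $[L,\CL]$ is effectively top-coherent. So is the lattice $\NExt\Lambda$ of normal extensions of any finitely axiomatizable normal modal logic $\Lambda$ with finitely many modalities.
\end{proposition}
\begin{proof}
Let $r$ witness promptness, and suppose that $L+\varphi+\psi=\CL$. Rename the variables of $\varphi$ and $\psi$ apart. By searching through derivations, find the number $m$ that Lemma~\ref{lem:ded} provides for $\chi\in L+\{\varphi,\psi\}$. Put
\[
n=r+m+1,\qquad K=L+(\Box^{\le n}\varphi\vee\Box^{\le n}\psi).
\]
Clearly $K\subseteq(L+\varphi)\cap(L+\psi)$. Suppose that some $\eta$ in the intersection is omitted by a point $u\in W_K$. The set $W_K$ is closed under successors in $W_L$. By Lemma~\ref{lem:ded}, there are paths from $u$ to a $\varphi$-bad point $v$ and to a $\psi$-bad point $v'$.

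Since $\varphi,\psi\in L+\chi$, every point on these paths reaches a $\chi$-bad point. It therefore has a $\varphi$-bad or a $\psi$-bad point within $n-1$ steps. The first alternative holds at $v$ and the second at $v'$. Going from $v$ back to $u$ and on to $v'$, we meet two equal or adjacent points at which the two alternatives hold. One of them has both a $\varphi$-bad and a $\psi$-bad point within $n$ steps. It omits an instance of the added axiom of $K$, a contradiction. So $K$ is the required meet.

For $\NExt\Lambda$, use the same argument with $\Box$ the conjunction of all boxes, $\chi=\bot$, and $r=0$.
\end{proof}

\begin{proposition}[One factor is prompt]\label{prop:factor}
Let $L,L_1,L_2\in\lattice$ be finitely axiomatizable, with $L_1\cap L_2=L$ and $L_1+L_2=\CL$. Then $L_1$ or $L_2$ is prompt.
\end{proposition}
\begin{proof}
Write $L=\MCL+\theta$ and $L_i=\MCL+\theta_i$. Choose $n$ and a conjunction $\xi$ of instances of $\chi$ with $\Box^{\le n}\xi\to\theta\in\MCL$. Suppose that neither $L_i$ is prompt. Take $u_i\in W_{L_i}$ that reaches a $\chi$-bad point, but none within $n$ steps. Regard $u_i$ as an ultrafilter of the Lindenbaum algebra $\mathbf F_i$ of $L_i$.

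On the Boolean algebra $\mathbf F_1\times\mathbf F_2\times\mathbf 2$, put $[C](x_1,x_2,t)=([C]x_1,[C]x_2,t')$. If $\aga\in C$, let $t'=1$ just when $x_i\in u_i$ for some $i$. Otherwise let $t'=1$ just when $x_i\in u_i$ for both $i$. The last coordinate describes a classical game in which $\aga$ chooses between $u_1$ and $u_2$. Thus the axioms of \MCL\ and the formulas $[C]p\to[\varnothing]\top$ are valid, so the valid formulas form a logic. Also $\chi$ always has last coordinate $1$. By the choice of the $u_i$, so does $\Box^{\le n}\xi$, and hence so does $\theta$. As $L\subseteq L_1\cap L_2$, the algebra validates $L$.

However, $\chi\in L_1+\theta_2$, so $u_1$ reaches a $\theta_2$-bad point. Likewise $u_2$ reaches a $\theta_1$-bad point. Use the two witnessing substitutions as the first two coordinates of a valuation. For large $m$, it gives $\Box^{\le m}\theta_1\vee\Box^{\le m}\theta_2$ last coordinate $0$. This formula belongs to $L_1\cap L_2=L$, a contradiction.
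\end{proof}

\section{Subshifts with a prescribed lattice of invariant sets}\label{sec:subshift}

A \emph{subshift} is a closed, shift-invariant subset $Y$ of $A^{\mathbb Z}$, where $A$ is finite. It is \emph{aperiodic} if it has no periodic point, and \emph{effective} if it is defined by a recursively enumerable set of forbidden words. For an open invariant $U\subseteq Y$, let $\Op(U)$ be the lattice of open invariant subsets of $U$.

In this section $S=\{s_0,s_1,\dots\}$ is a top-coherent bounded distributive semilattice. We build finite directed multigraphs $G_k$, with disjoint edge sets $E_k$ and weights $\wt\colon E_k\to S$. Each vertex $v$ has two loops $0_v$ and $1_v$, and the other edges come in opposite pairs. A \emph{cluster} is a nonempty connected set of edges that is closed under opposites and contains both loops at each of its vertices.

Every $e\in E_{k+1}$ will receive a cluster $C(e)\subseteq E_k$. Let $\preceq$ be the reflexive transitive closure of the relation $d\in C(e)$.

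\begin{lemma}[Weighted graphs]\label{lem:graphs}
These data can be chosen so that the following hold.
\begin{enumerate}[label=\textup{(G\arabic*)},leftmargin=3.2em]
\item For each prime filter $\mathfrak p$, the set $E_k[\mathfrak p]=\{e\in E_k:\wt(e)\in\mathfrak p\}$ is a cluster.
\item For $d\in E_k$, $\wt(d)=\bigvee\{\wt(e):e\in E_{k+1},\ d\in C(e)\}$.
\item The element $s_k$ is a join of weights of edges in $E_{k+1}$.
\item If $\wt(d)\le\wt(d_1)\vee\dots\vee\wt(d_n)$, where $n\ge0$, then for all large $k$, each $e\in E_k$ with $d\preceq e$ satisfies $d_i\preceq e$ for some $i$.
\item If $v$ is an endpoint of $e\in E_{k+1}$, then $C(0_v)\subseteq C(e)$.
\end{enumerate}
If $S$ is effectively top-coherent, the data are uniformly computable.
\end{lemma}
\begin{proof}
Let $G_0$ have one vertex, with loops of weight $1$. Suppose that $G_0,\dots,G_k$ are given. Consider the finitely many inequalities as in (G4) between edges constructed so far. In the effective case, use only those that have been verified within $k$ steps. Call a cluster $C\subseteq E_k$ \emph{admissible} if, for each of these inequalities, the $\preceq$-downset of $C$ contains some $d_i$ whenever it contains $d$. By (G2), the downset of $E_k[\mathfrak p]$ consists of all edges of level at most $k$ with weight in $\mathfrak p$. So $E_k[\mathfrak p]$ is admissible.

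A \emph{piece} is a pair $(a,C)$ with $C$ admissible and $a\le\wt(e)$ for all $e\in C$. Let $B\subseteq E_k$, and let $a$ lie below the weights of all edges in $B$. We claim that $a$ is a finite join of elements $a_i$ occurring in pieces $(a_i,C_i)$ with $B\subseteq C_i$. Otherwise some prime filter $\mathfrak p$ contains $a$ and omits every $a'\le a$ that occurs in such a piece. Choose $a'\in\mathfrak p$ below $a$ and below the weights of all edges in $E_k[\mathfrak p]$. The piece $(a',E_k[\mathfrak p])$ gives a contradiction. We call such a decomposition a \emph{splitting of $a$ over $B$}.

Split $s_k$ over $\varnothing$, and split $\wt(d)$ over $\{d\}$ for each $d\in E_k$. The resulting pieces $v=(a_v,C_v)$ are the vertices of $G_{k+1}$. Both loops at $v$ receive weight $a_v$ and cluster $C_v$. By (G1), the weights in $E_k$ have join $1$, and hence so do the $a_v$.

For each partition of the vertices into nonempty sets $I,J$, top-coherence provides the meet of $\bigvee_{u\in I}a_u$ and $\bigvee_{v\in J}a_v$. By distributivity, write it as $\bigvee_{u\in I,\,v\in J}c_{uv}$ with $c_{uv}\le a_u,a_v$. Split each $c_{uv}$ over $C_u\cup C_v$. For every resulting piece $(c,C)$, add opposite edges between $u$ and $v$, with weight $c$ and cluster $C$.

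Conditions (G2)--(G5) follow directly, and in (G1) only connectedness needs an argument. Suppose that $E_{k+1}[\mathfrak p]$ is disconnected. Let $I$ be the vertex set of one component, and let $J$ consist of all other vertices of $G_{k+1}$. Both joins above lie in $\mathfrak p$, so their meet does too. By primeness, some edge between $I$ and $J$ has weight in $\mathfrak p$, a contradiction.

In the effective case the meets are computable. All other choices are finite objects subject to recursively enumerable conditions, so they can be found by search.
\end{proof}

\begin{proposition}[Representation by a subshift]\label{prop:subshift}
There is an aperiodic subshift $Y\subseteq\{0,1\}^{\mathbb Z}$ with $\Op(Y)\cong\Id S$. If $S$ is effectively top-coherent, then $Y$ can be chosen effective, uniformly.
\end{proposition}
\begin{proof}
Call the loops $1_v$ \emph{flags}. For each vertex $v$ of $G_{k+1}$, choose a vertex $\bar v$ of $C(0_v)$. Number the edges of $G_{k+1}$ by distinct positive integers $i(e)$. For an edge $e$ from $u$ to $v$, choose a walk in $C(e)$ of the form
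\[
\zeta(e)=1_{\bar u}\,1_{\bar u}\,(0_{\bar u})^{i(e)}\,1_{\bar u}\,0_{\bar u}\cdots0_{\bar v}.
\]
We require that its interior contain every edge of $C(e)$, and that only its first two letters be consecutive flags. This is possible by (G5) and connectedness, since flags can be separated by loops $0_x$. By repeating the last loop, give all these walks the same length. Extended by concatenation, $\zeta$ maps walks of $G_{k+1}$ to walks of $G_k$.

Identify $E_0$ with $\{0,1\}$. Let $Y_k$ consist of all shifts of the sequences $\zeta^k(x)$, where $x$ is a bi-infinite walk in $G_k$. Put $Y=\bigcap_kY_k$. In the effective case the languages of the subshifts $Y_k$ are uniformly decidable, so $Y$ is effective.

In a sequence $\zeta(x)$, consecutive flags mark exactly the beginnings of blocks, and the exponents $i(e)$ identify the blocks. By induction, each $y\in Y$ has a unique decomposition into blocks $\zeta^k(e)$ along a walk of $G_k$. The block covering the origin is determined by a finite part of $y$. Any period of $y$ would be a multiple of all the block lengths, so $Y$ is aperiodic. Let $U_e$ be the set of $y\in Y$ whose decomposition uses $e$. It is the union of the shifts of a clopen set, and is therefore a compact element of $\Op(Y)$.

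Every $U\in\Op(Y)$ is a union of sets $U_e$. Indeed, a point $y\in U$ has a factor $w$ such that every point of $Y$ containing $w$ belongs to $U$. For large $k$, the word $w$ lies in $\zeta^k(dd')$ for two consecutive edges of the level-$k$ decomposition. Either $dd'$ lies inside a block $\zeta(e)$ with $y\in U_e$, or it straddles the beginning of such a block. In the second case $dd'=0_{\bar u}1_{\bar u}$, where $u$ is the source of $e$, and this pair also occurs inside $\zeta(e)$. In both cases $y\in U_e\subseteq U$.

Finally,
\begin{equation}\label{eq:covers}
U_d\subseteq U_{d_1}\cup\dots\cup U_{d_n}
\quad\Longleftrightarrow\quad
\wt(d)\le\wt(d_1)\vee\dots\vee\wt(d_n).
\end{equation}
The implication from right to left follows from (G4), since $\zeta(e)$ uses exactly the edges of $C(e)$. If the inequality fails, take a prime filter $\mathfrak p$ containing $\wt(d)$ and no $\wt(d_i)$. By (G2) there are edges $d=e_k,e_{k+1},\dots$ with weights in $\mathfrak p$ and $e_j\in C(e_{j+1})$. Nest the words $\zeta^j(e_j)$ using interior occurrences. They grow in both directions to a point $y\in U_d$. Every edge used by $y$ lies $\preceq$-below some $e_j$, so has weight in $\mathfrak p$. Thus $y$ lies in no $U_{d_i}$.

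The sets $U_e$ generate the compact elements of $\Op(Y)$ under finite joins, and the weights generate $S$ by (G3). Hence \eqref{eq:covers} gives $\Op(Y)\cong\Id S$.
\end{proof}

\section{Finite axioms for an effective subshift}\label{sec:machine}

A \emph{unary structure} is a nonempty set with finitely many unary functions and predicates. It is \emph{rooted} if it is generated by one point. A \emph{local sentence} has the form $\forall x\,\Phi(x)$, where $\Phi$ is built by $\wedge$ and $\vee$ from equations $ux=vx$ and literals $P(ux)$, $\neg P(ux)$. Here $u,v$ are words in the function symbols. Equations may not be negated.

Fix an aperiodic subshift $Y\subseteq A^{\mathbb Z}$, and suppose first that it is effective. Choose a deterministic machine with a two-way read-only head on $y\in A^{\mathbb Z}$ and two work stacks over $\{0,1,2\}$. When started in its initial state with $0$ on top of both stacks, it treats these symbols as bottom markers and searches $y$ for forbidden words. It thus enters its rejecting state if and only if $y\notin Y$.

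A \emph{situation} consists of a state, a scanned letter and the two top work symbols. Every situation $\tau$ prescribes a new state $q(\tau)$ and one move $m(\tau)$, which is a head movement, a push or a pop. The rejecting state is never left. We add a \emph{clock} stack over $\{0,1\}$, and a \emph{history} stack whose symbols are $0$ and the situations.

\begin{construction}[The theory $\Pi_Y$]
The function symbols are the \emph{moves} $\sigma,\sigma^{-1},\pop_j,\push_{j,t}$, for each of the four stacks $j$ and each of its symbols $t$, together with $\pi,\iota,f,f^-$. The predicates are called \emph{labels}, and we require that they partition the structure. One label marks the \emph{run points}. All other points are \emph{base points}; the label of a base point gives a letter of $A$ and a top symbol for each stack.
\begin{enumerate}[label=\textup{(A\arabic*)},leftmargin=3.2em]
\item Moves fix run points and send base points to base points. On base points, $\sigma$ and $\sigma^{-1}$ are inverse, $\push_{j,t}c$ has $t$ on top of stack $j$, and $\pop_j\push_{j,t}c=c$. If $c$ has $t$ on top of stack $j$, then $\push_{j,t}\pop_jc=c$. Moves of different devices (the tape and the four stacks) commute, and a move preserves the label components of the other devices.
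\end{enumerate}
Reading the labels of the points $\sigma^ic$ and $\pop_j^ic$ assigns to a base point $c$ a \emph{tape} in $A^{\mathbb Z}$ and four infinite stacks. Moves act on these contents in the usual way. The state of $c$ is $q(\tau)$ if its history shows $\tau$, and is the initial state if its history shows $0$. So $c$ has a situation $\tau(c)$. If the clock shows $1$, put
\[
\nxt c=\push_{\mathrm{history},\tau(c)}\,m(\tau(c))\,\pop_{\mathrm{clock}}\,c.
\]
Otherwise $\nxt c$ is undefined.

This partial map is injective. To recover $c$ from $c'=\nxt c$, pop the symbol $\tau$ from the history, undo $m(\tau)$, and push $1$ on the clock. A pop is undone by pushing the symbol recorded in $\tau$. Write $\prv$ for the inverse map. A point $c'$ whose history shows $\tau$ is in its domain exactly when the recovered point has situation $\tau$ and, if $m(\tau)$ is a push, $c'$ shows the pushed symbol. Thus the domains of $\nxt$ and $\prv$, and the three moves they perform, depend only on labels within three moves.

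A base point is \emph{initial} if its history and work stacks show $0$. It is \emph{final} if its clock shows $0$ and its state is not rejecting. Initial and final points are \emph{ports}.
\begin{enumerate}[label=\textup{(A\arabic*)},leftmargin=3.2em,start=2]
\item The map $\pi$ fixes base points and sends run points to non-rejecting base points.
\item If $c$ is a port, then $\iota c$ is a run point and $\pi\iota c=c$. All other points are fixed by $\iota$. If $z$ is a run point and $\pi z$ is a port, then $z=\iota\pi z$.
\item If $z$ is a run point and $\nxt\pi z$ is defined, then $fz$ is a run point, $\pi fz=\nxt\pi z$, and $f^-fz=z$. The same holds with $f,f^-$ interchanged and $\prv$ in place of $\nxt$. In all other cases $f$ and $f^-$ fix the point.
\end{enumerate}
We also list two consequences as axioms, in exactly the following negation-free form.
\begin{enumerate}[label=\textup{(A\arabic*)},leftmargin=3.2em,start=5]
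\item Every $x$ is a run point or satisfies $\pi x=x$. For every $x$ and every function symbol $g$, there are words $u,v$ of at most three moves with $\pi gx=u\pi x$ and $\pi x=v\pi gx$.
\end{enumerate}
These conditions form a finite set $\Pi_Y$ of local sentences.

For a nonempty word $w$, let $\nu_w$ be the local sentence saying that, for every $x$ and some $i<|w|$, the label of $\sigma^i\pi x$ is not a base label with letter $w_i$. If $Y$ is not effective, we form $\Pi_Y$ from a machine that never rejects and add $\nu_w$ for all $w$ not occurring in $Y$.
\end{construction}

By (A5), the tapes of the base points of a rooted model form one shift orbit. We call this orbit the \emph{tape of the model}.

\begin{lemma}[Tapes]\label{lem:tapes}
The tapes of rooted models of $\Pi_Y$ are exactly the orbits in $Y$.
\end{lemma}
\begin{proof}
Suppose that the machine rejects the tape of a base point after $t$ steps. Push $0$ on the history and work stacks, and push $t$ copies of $1$ on the clock. This gives an initial point $c$. The run point $f^t\iota c$ then violates (A2). In the noneffective case, the sentences $\nu_w$ exclude tapes outside $Y$.

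Conversely, take as base points all tuples consisting of a tape in $Y$ and four infinite stacks. Add one run point above each base point whose forward $\nxt$-orbit contains no rejecting point. These base points include all ports. They are closed under $\nxt$, and also under $\prv$, since the rejecting state is never left. We obtain a model, and its rooted substructures realize all orbits in $Y$.
\end{proof}

A model may contain infinite runs, or runs that never started at an initial point. The next lemma shows that local sentences cannot detect this. The reason is that the clock can be shortened, and a run that stops can be entered backwards from its final point.

\begin{lemma}[Transfer]\label{lem:transfer}
Let $M$ be a rooted model of $\Pi_Y$, let $x\in M$, and let $n\ge1$. The tape of $M$ has a factor $w$ with the following property. Every rooted model $M'$ whose tape contains $w$ has a point $x'$ such that, for all words $u,v$ of length at most $n$,
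\[
ux'\text{ and }ux\text{ have the same label},\qquad ux'=vx'\ \Longrightarrow\ ux=vx.
\]
\end{lemma}
\begin{proof}
Put $c=\pi x$ and $k=3n$. Let $w$ be the part of the tape of $c$ on $[-k,k]$.

\emph{Step 1: the choice of $x'$.} By shifting and pushing, find a base point $c'\in M'$ as follows. Its tape agrees with that of $c$ on $[-k,k]$. Each of its stacks begins with the top $k+1$ symbols of the corresponding stack of $c$, followed by one $0$ and then $2k$ nonzero symbols. If $x$ is a base point, put $x'=c'$.

Suppose that $x$ is a run point. The forward orbit of $c'$ stops after $t\le k+1$ steps, and the orbit of $c$ lasts at least $t$ steps. These steps read only symbols on which $c$ and $c'$ agree. Hence $\nxt^tc'$ has the same state as $\nxt^tc=\pi f^tx$, which is not rejecting. Thus $\nxt^tc'$ is final, and
\[
x'=(f^-)^t\,\iota\,\nxt^tc'
\]
is a run point above $c'$.

A function symbol changes the projection of a point by at most three moves. These moves, and whether the result is a run point, depend only on whether the argument is a run point and on the labels within three moves of its projection. By induction on $|u|\le n$, the points $ux$ and $ux'$ therefore have the same label, and
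\[
\pi ux=u^*c,\qquad \pi ux'=u^*c'
\]
for one word $u^*$ of at most $k$ moves.

\emph{Step 2: $u^*c'=v^*c'$ implies $u^*c=v^*c$.} By (A1), a word of moves acts on base points as a power of $\sigma$ together with, on each stack, some pops followed by some pushes. The powers of $\sigma$ in $u^*$ and $v^*$ agree, since $Y$ is aperiodic.

Let $s=s_0s_1\cdots$ be a stack of $c'$, read from the top. Suppose that $u^*$ pops $d$ symbols and then prefixes the string $p$, while $v^*$ pops $d'$ symbols and then prefixes $p'$. We have $d+|p|\le k$, $d'+|p'|\le k$, and
\[
p\,s_ds_{d+1}\cdots=p'\,s_{d'}s_{d'+1}\cdots.
\]
If $d-|p|\ne d'-|p'|$, then $s$ has a period between $1$ and $2k$ from position $\max(d,d')$ onwards. This is impossible, because $s_{k+1}=0$ is followed by $2k$ nonzero symbols. So the two differences agree. Assuming $d\le d'$, we get $p'=p\,s_d\cdots s_{d'-1}$. The corresponding stack of $c$ has the same symbols in these positions. By (A1), the extra pops and pushes cancel there too. Doing this for every stack gives $u^*c=v^*c$.

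\emph{Step 3: run points.} Suppose that $ux'=vx'$. By Step~2, $\pi ux=\pi vx$. This settles the matter if $ux$ and $vx$ are base points, so suppose that both are run points.

First assume that one of the two paths from $x$ contains a base point. The last base point on that path is a port, and it is joined to $\pi ux$ by steps of $\nxt$ and $\prv$. The corresponding steps of $f$ and $f^-$ carry both $ux$ and $vx$ to run points above this port. These coincide by (A3). The steps are invertible by (A4), so $ux=vx$.

Otherwise both paths consist of run points. Delete the symbols that the axioms require to act trivially, and cancel $f$ against $f^-$. The same deletions and cancellations apply at $x$ and $x'$. They reduce $u$ and $v$ to $f^i$ and $f^j$, where $i,j\in\mathbb Z$ and negative powers refer to $f^-$. Hence $\nxt^ic'=\nxt^jc'$. The clock of $c'$ has finitely many leading $1$'s, and each step of $\nxt$ lowers their number by one. Thus $i=j$, and again $ux=vx$.
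\end{proof}

\section{Realization by concurrent games}\label{sec:games}

\subsection{Functional logics}
A unary signature has a modal language, with an operator $g$ for each function symbol and a propositional constant for each predicate. The formula $g\varphi$ holds at $x$ when $\varphi$ holds at $gx$. A \emph{functional logic} is a normal logic containing $g\neg p\leftrightarrow\neg gp$ for every $g$. The following fact is standard; compare \cite{Bellissima,Kracht}.

\begin{lemma}\label{lem:functional}
Each modal formula is valid in the same unary structures as some local sentence, and conversely. Both translations are computable. Every functional logic is valid in its canonical structure, and hence is the logic of its rooted structures.
\end{lemma}
\begin{proof}
Push the operators through the connectives and take a conjunctive normal form. A clause holds at $x$ under all valuations exactly when one of its predicate literals holds, or two opposite literals in the same variable refer to the same point. This is a local condition. Conversely, an equation $ux=vx$ is expressed by saying that a fresh variable has the same value at the two points.

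A clause that fails is falsified by prescribing a valuation at finitely many points. Distinct points of the canonical structure are separated by formulas. So a formula that fails there has a substitution instance omitted by some point, and cannot belong to the logic.
\end{proof}

\begin{lemma}[Interval criterion]\label{lem:interval}
Let $Y_0\subseteq Y$ be subshifts and let $\Lambda_0\subseteq\Lambda_1$ be functional logics. Let $\mathcal F$ be the class of rooted structures that validate $\Lambda_0$ but not $\Lambda_1$. Suppose that each $F\in\mathcal F$ is assigned an orbit in $Y\setminus Y_0$, called its tape, and that every such orbit is assigned. Assume also:
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.5em]
\item For each nonempty word $w$ not occurring in $Y_0$, some $\varphi_w\in\Lambda_1$ fails in exactly those $F\in\mathcal F$ whose tape contains $w$.
\item If a formula fails in $F\in\mathcal F$, then the tape of $F$ has a factor $w$ such that the formula fails in every $F'\in\mathcal F$ whose tape contains $w$.
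\end{enumerate}
Then $[\Lambda_0,\Lambda_1]\cong\Op(Y\setminus Y_0)$.
\end{lemma}
\begin{proof}
For $\Lambda$ in the interval, let $U(\Lambda)$ be the union of the tapes of the members of $\mathcal F$ that refute $\Lambda$. By (b), this set is open, and $F\in\mathcal F$ refutes $\Lambda$ exactly when its tape lies in $U(\Lambda)$. By Lemma~\ref{lem:functional}, $\Lambda$ consists of those formulas of $\Lambda_1$ that are valid in the remaining members of $\mathcal F$. Hence $\Lambda\mapsto U(\Lambda)$ is an order embedding. Given $V\in\Op(Y\setminus Y_0)$, add to $\Lambda_0$ the formulas $\varphi_w$ for all nonempty $w$ not occurring in the subshift $Y\setminus V$. The resulting logic is sent to $V$.
\end{proof}

\subsection{Games with two outcomes}
A \emph{switch frame} is a unary structure $F=(W,\alpha,\beta,\gamma)$ in which $\gamma s\in\{\alpha s,\beta s\}$ for all $s$. This condition corresponds to the axiom $\alpha p\wedge\beta p\to\gamma p$. A state $s$ is \emph{defective} if $\gamma s\ne\alpha s$.

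\begin{construction}[The game frame $G(F)$]
Agents other than $\aga,\agb$ have one available action. The available action pairs of $\aga,\agb$ at $s$ are as follows:
\[
\begin{array}{l|cc}
&\text{outcome }\{\alpha s\}&\text{outcome }\{\beta s\}\\\hline
s\text{ not defective}&(0,0),\ (0,1),\ (1,0)&(1,1)\\
s\text{ defective}&(0,1),\ (1,1),\ (2,2)&(1,0),\ (1,2),\ (2,1)
\end{array}
\]
\end{construction}

The second row is the game of \cite[Construction~4.1]{WD}. In both rows, $[C]$ depends only on $C\cap\{\aga,\agb\}$, and inspection gives
\begin{equation}\label{eq:forward}
[\varnothing]p\leftrightarrow\alpha p\wedge\beta p,\qquad
[\aga]p\leftrightarrow\alpha p,\qquad
[\agb]p\leftrightarrow\gamma p,\qquad
[\aga,\agb]p\leftrightarrow\alpha p\vee\beta p.
\end{equation}
The three functional operators can therefore be translated into the coalition language by
\begin{equation}\label{eq:back}
\alpha p:=[\aga]p,\qquad \gamma p:=[\agb]p,\qquad
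\beta p:=[\varnothing]p\vee(\neg[\aga]p\wedge\neg[\varnothing]\neg p).
\end{equation}
The frame $G(F)$ validates Ser and Det. At a nondefective state choices are independent, so $\chi$ holds there. At a defective state $s$, IA fails whenever $p$ is true only at $\alpha s$ and $q$ only at $\beta s$, among these two states.

Let $\Sw$ be the logic with the following finitely many axioms, read using \eqref{eq:back}: the equivalences \eqref{eq:forward}; $[C]p\leftrightarrow[C\cap\{\aga,\agb\}]p$; $\alpha p\wedge\beta p\to\gamma p$; and the statements that $\alpha,\beta,\gamma$ commute with $\neg$ and $\wedge$.

\begin{lemma}\label{lem:switch}
The translation \eqref{eq:back} induces an isomorphism between the lattice of logics containing $\Sw$ and the lattice of functional logics containing $\alpha p\wedge\beta p\to\gamma p$. Axioms for the former over $\Sw$ are obtained by translating axioms for the latter. Every logic containing $\Sw$ is game-complete and contains \textup{Ser} and \textup{Det}.
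\end{lemma}
\begin{proof}
For $K\supseteq\Sw$, let $K^\circ$ consist of the formulas whose translations lie in $K$. By replacement of equivalents, $K^\circ$ is a functional logic. Every coalition formula is equivalent in $\Sw$ to a translation, so $K\mapsto K^\circ$ is an order embedding. Each $G(F)$ validates $\Sw$, and validates the translation of $\varphi$ exactly when $F$ validates $\varphi$. Thus, by Lemma~\ref{lem:functional}, a functional logic $\Lambda$ of the stated kind is the image of the logic of the frames $G(F)$ with $F\models\Lambda$. All assertions follow.
\end{proof}

\subsection{Coding labels}
Coalition logics containing Ser have no nontrivial propositional constants. We must therefore express labels by equations, and control the quotients in which different labels become identified.

Let $Y\subseteq A^{\mathbb Z}$ be aperiodic, and declare some letters of $A$ \emph{marked}. A label is marked if it is a base label with a marked letter. Let $Y_0$ consist of the points of $Y$ without marked letters. List the function symbols of $\Pi_Y$ as $g_1,\dots,g_h$, and number its labels $1,\dots,\ell$. Put
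\[
n_\lambda=(h+1)\lambda,\qquad m=2(h+1)(\ell+1).
\]
Writing $x_i=\alpha^ix$, let $\varepsilon_\lambda(x)$ be the conjunction of
\[
\beta x_i=x_i\ \ (h<i\le h+n_\lambda),\qquad
\beta x_i=\alpha x_i\ \ (h+n_\lambda<i\le m),\qquad
\gamma x_i=\alpha x_i\ \ (1\le i\le m),
\]
except that, for marked $\lambda$, the equation for $\gamma x_{h+1}$ is $\gamma x_{h+1}=\beta x_{h+1}$. Put $\varepsilon=\bigvee_\lambda\varepsilon_\lambda$, and call the points satisfying $\varepsilon$ \emph{anchors}. A point is \emph{trivial} if it is fixed by $\alpha$ and $\beta$. A trivial point satisfies every $\varepsilon_\lambda$.

\begin{lemma}[Conflicting labels]\label{lem:conflict}
Suppose that $\alpha^m$ is the identity, and that $\varepsilon_\lambda(x)$ and $\varepsilon_\mu(\alpha^jx)$ hold, where $0\le j<m$. If $j\ne0$ or $\lambda\ne\mu$, then $x$ is trivial.
\end{lemma}
\begin{proof}
By symmetry, assume $j\le m/2$. Then $i=h+n_\lambda$ and $i'=j+h+n_\mu$ are less than $m$. If $i\ne i'$, put $z=x_{\max(i,i')}$. If $i=i'$, then $j=n_\lambda-n_\mu$ is nonzero, so $h<j\le i$; put $z=x_j$. In each case one hypothesis gives $\beta z=z$ and the other gives $\beta z=\alpha z$. So $z$ is trivial. As $x$ lies on the $\alpha$-cycle of $z$, we have $x=z$.
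\end{proof}

The \emph{code} of a model $M$ of $\Pi_Y$ is the following switch frame on $M\times\mathbb Z/m\mathbb Z$. Put $\alpha(x,i)=(x,i+1)$, and $\beta(x,i)=(g_ix,0)$ for $1\le i\le h$. The remaining values are determined by requiring $\varepsilon_\lambda$ at $(x,0)$, where $\lambda$ is the label of $x$. The defective states are the points $(x,h+1)$ for which $x$ has a marked label.

Given a local sentence $\forall x\,\Phi$ in the signature of $\Pi_Y$, first replace each negated label by the disjunction of the other labels. Then replace $g_i$ by $\beta\alpha^i$ and each label $\lambda$ by $\varepsilon_\lambda$, obtaining $\Phi^\sharp$. The \emph{coded sentence} is
\[
\forall x\ \bigvee_{j<m}\bigl(\varepsilon(\alpha^jx)\wedge\Phi^\sharp(\alpha^jx)\bigr).
\]
Let $\Pi_Y^\sharp$ consist of $\forall x\,(\alpha^mx=x)$ and the coded sentences of $\Pi_Y$, with the partition axiom replaced by the statement that each $g_ix$ has a label. Codes of models of $\Pi_Y$ satisfy $\Pi_Y^\sharp$.

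\begin{lemma}[Rigidity]\label{lem:rigid}
Let $F$ be a rooted switch frame satisfying $\Pi_Y^\sharp$. Either $F$ is isomorphic to the code of a rooted model of $\Pi_Y$, or $F$ has no defective state and satisfies the coded form of every $\nu_w$.
\end{lemma}
\begin{proof}
Every anchor satisfies $\Phi^\sharp$ for each coded axiom. For a nontrivial anchor, Lemma~\ref{lem:conflict} forces $j=0$; for a trivial one, all $j$ give the same point. In particular, anchors are closed under the maps $g_i=\beta\alpha^i$. Choose an anchor on the $\alpha$-cycle of the root, and let $B$ be the set it generates under these maps. The union of the $\alpha$-cycles through $B$ is closed under $\alpha,\beta,\gamma$, so it is all of $F$.

If $B$ has no trivial point, then each member of $B$ has a unique label and is the only anchor on its cycle, which has length $m$. So $B$ is a rooted model of $\Pi_Y$, and $(x,i)\mapsto\alpha^ix$ is an isomorphism from its code onto $F$.

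Now suppose that $z\in B$ is trivial, so that $\pi z=z$. By the second part of (A5), $\pi x$ is trivial if and only if $\pi g_ix$ is trivial, for all $x\in B$ and all $i$. Since $B$ is generated by one point, $\pi x$ is trivial for every $x\in B$. This gives the coded form of each $\nu_w$. By the first part of (A5), every nontrivial member of $B$ has the run label. That label is unmarked, so $F$ has no defective state.
\end{proof}

Let $K_Y\supseteq\Sw$ be the logic corresponding to $\Pi_Y^\sharp$ under Lemmas~\ref{lem:functional} and~\ref{lem:switch}, and put
\[
L_Y=K_Y\cap\CL.
\]

\begin{proposition}[Realization]\label{prop:realize}
We have $[L_Y,\CL]\cong\Op(Y\setminus Y_0)$. Every logic in this interval is game-complete and contains \textup{Ser} and \textup{Det}.
\end{proposition}
\begin{proof}
By distributivity, $K\mapsto K\cap\CL$ is an isomorphism from $[K_Y,K_Y+\chi]$ onto $[L_Y,\CL]$. An intersection of game-complete logics is game-complete, so Lemma~\ref{lem:switch} gives the second assertion.

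For the first, apply Lemma~\ref{lem:interval} to $K_Y^\circ\subseteq(K_Y+\chi)^\circ$. By Lemma~\ref{lem:rigid}, $\mathcal F$ consists of the codes of the rooted models whose tapes lie outside $Y_0$. A code determines its model, and hence its tape. All orbits in $Y\setminus Y_0$ occur, by Lemma~\ref{lem:tapes}.

For (a), let $\varphi_w$ express the coded form of $\nu_w$. It fails in a code exactly when the tape contains $w$. If $w$ does not occur in $Y_0$, then by Lemma~\ref{lem:rigid} it holds in all rooted frames for $K_Y^\circ$ without defective states. It therefore lies in $(K_Y+\chi)^\circ$.

For (b), suppose that a formula fails in the code of $M$. One of its clauses, a disjunction of equations between words of length at most some $n$, is then false at a point $(x,i)$. Such a word sends $(x,i)$ to a point $(ux,j)$ with $|u|\le n$. Here $u$ and $j$ depend only on the word, on $i$, and on the labels within $n$ steps of $x$. Take $w$ and $x'$ from Lemma~\ref{lem:transfer}. Any of these equations that held at $(x',i)$ would hold at $(x,i)$. So the formula fails in the code of every rooted model whose tape contains $w$.
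\end{proof}

Finite axiomatizability of $K_Y$ does not automatically pass to the intersection $L_Y$, as \cite[Theorem~6.4]{WD} shows. We now prove that it does when all letters are marked.

\begin{proposition}[Finite axioms below \CL]\label{prop:fa}
If $Y$ is effective and all letters are marked, then $L_Y$ is prompt and finitely axiomatizable. An axiom for it can be computed from an enumeration of forbidden words for $Y$.
\end{proposition}
\begin{proof}
Since $\Pi_Y$ is finite, we can compute $\theta$ with $K_Y=\MCL+\theta$, sharing no variable with $\chi$. Put $r=2m$. In a code, every point $(x,i)$ reaches the defective state $(\pi x,h+1)$ within $r$ steps.

By Lemmas~\ref{lem:functional} and~\ref{lem:switch}, $W_{K_Y}$ is a switch frame satisfying $\Pi_Y^\sharp$. The successors of a point $u$ are $\alpha u$ and $\beta u$. The $\chi$-bad points are exactly the defective ones, since distinct points are separated by formulas. If $u$ reaches a $\chi$-bad point, then it generates a code, by Lemma~\ref{lem:rigid}. So each of $u,\alpha u,\beta u$ has a $\chi$-bad point within $r$ steps. Consequently no point contains $\neg\Box^{\le r+1}\chi$ together with $\Diamond^{\le1}\Box^{\le r}\xi$ for all conjunctions $\xi$ of instances of $\chi$. By compactness, for one such $\xi$,
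\[
\rho:=\Diamond^{\le1}\Box^{\le r}\xi\to\Box^{\le r+1}\chi
\]
belongs to $K_Y$. We can find $\xi$ by searching through derivations. Both $\rho$ and $\Box^{\le r}\chi\vee\theta$ belong to $K_Y\cap\CL$. Let $L\subseteq L_Y$ be the logic they generate.

Let $O\subseteq W_L$ consist of the points with a $\chi$-bad point within $r$ steps. If $u$ has a $\chi$-bad point within $r+1$ steps, an instance of $\rho$ places $u$ and all its successors in $O$. Hence $O$ is closed under successors and predecessors. In particular, $L$ is prompt. By the second axiom, no point of $O$ is $\theta$-bad. Thus points in $O$ reach no $\theta$-bad point, and points outside $O$ reach no $\chi$-bad point.

Any $\eta\in L_Y$ lies in both $L+\theta$ and $L+\chi$. By Lemma~\ref{lem:ded}, it belongs to every point of $W_L$. Hence $L=L_Y$.
\end{proof}

\section{The interval theorems and their consequences}\label{sec:main}

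Recall that $N$ is finite and $|N|\ge2$.

\begin{theorem}[Principal intervals from finitely many axioms]\label{thm:principal}
The following are equivalent for a lattice $D$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.8em]
\item $D$ is effectively top-coherent.
\item $D\cong[L,\CL]$ for a finitely axiomatizable prompt $L\in\lattice$.
\item $D\times D\cong[L,\CL]$ for a finitely axiomatizable $L\in\lattice$.
\item $D\cong\NExt\Lambda$ for a finitely axiomatizable normal bimodal logic $\Lambda$.
\end{enumerate}
In \textup{(ii)}, an axiom for $L$ can be computed from the algorithms witnessing \textup{(i)}. It can be chosen so that every logic in $[L,\CL]$ is game-complete and contains \textup{Ser} and \textup{Det}.
\end{theorem}
\begin{proof}
Assume (i). Proposition~\ref{prop:subshift} gives an effective aperiodic $Y$ with $\Op(Y)\cong D$. Mark all letters, so that $Y_0=\varnothing$. Propositions~\ref{prop:realize} and~\ref{prop:fa} give (ii) and the additional assertions. Since $D\times D$ is also effectively top-coherent, (iii) follows too.

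For (iv), repeat the coding of $\Pi_Y$ without $\gamma$ and with one predicate $P$. Add local sentences saying that every point in $P$ is an anchor, and that each $\alpha$-cycle meets both $P$ and its complement. There are now no trivial points. The proof of Lemma~\ref{lem:rigid} shows that the rooted models are exactly the codes, with $P$ the set of anchors. Apply Lemma~\ref{lem:interval} as in Proposition~\ref{prop:realize}, with $Y_0=\varnothing$ and $\Lambda_1$ inconsistent. We obtain a finitely axiomatizable functional logic whose extension lattice is $D$. Since $\beta$ agrees with $\alpha$ on anchors, this logic is definitionally equivalent to a normal bimodal logic, by
\[
\Box_1p=\alpha p,\quad \Box_2p=P\vee\beta p;\qquad
P=\Box_2\bot,\quad \beta p=(P\wedge\Box_1p)\vee(\neg P\wedge\Box_2p).
\]
This equivalence preserves the extension lattice and finite axiomatizability.

Each of (ii) and (iv) implies (i), by Proposition~\ref{prop:prompt}. Finally, assume (iii), and let $L_1,L_2$ correspond to $(1,0)$ and $(0,1)$. The top of $D\times D$ is compact, so these two elements are compact. Hence $L_1$ and $L_2$ are finitely axiomatizable. Both intervals $[L_i,\CL]$ are isomorphic to $D$, and Proposition~\ref{prop:factor} gives (ii).
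\end{proof}

\begin{theorem}[Intervals with finitely axiomatizable endpoints]\label{thm:finite}
A lattice is isomorphic to an interval $[L,L']$ of $\lattice$ with $L,L'$ finitely axiomatizable if and only if it is isomorphic to $\Id S$ for a recursively presented bounded distributive semilattice $S$.

An axiom for $L$ can be computed from the presentation. One can arrange that $L'$ is the only coatom above $L$, and that every logic in $[L,\CL]$ is game-complete and contains \textup{Ser} and \textup{Det}.
\end{theorem}
\begin{proof}
Necessity is Proposition~\ref{prop:basic}. Conversely, $S\oplus1$ is effectively top-coherent. Theorem~\ref{thm:principal} gives a finitely axiomatizable $L$ with $[L,\CL]\cong(\Id S)\oplus1$. Let $L'$ correspond to the top of $\Id S$. It is the unique coatom of this interval. It is also compact there, and hence finitely axiomatizable.
\end{proof}

In particular, for any finite set $N'$ of at least two agents, the whole of $\mathscr L_{N'}$ is an interval with finitely axiomatizable endpoints in the two-agent lattice.

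\begin{theorem}[Arbitrary intervals]\label{thm:arbitrary}
Up to isomorphism, the intervals of $\lattice$ are exactly the distributive algebraic lattices with countably many compact elements. The intervals $[L,\CL]$ are exactly those among them whose top is compact.
\end{theorem}
\begin{proof}
Necessity is again Proposition~\ref{prop:basic}. Let $S$ be a countable bounded distributive semilattice. Apply Proposition~\ref{prop:subshift} to $S\oplus1$. The top of $S$ corresponds to a compact element $U$ of $\Op(Y)$, with $\Op(U)\cong\Id S$. By compactness, $U$ consists of the points containing one of finitely many words, which we may take to have a common length $n$. Recode $Y$ by its overlapping blocks of length $n$, and mark these words. Then $U=Y\setminus Y_0$, and Proposition~\ref{prop:realize} gives $[L_Y,\CL]\cong\Id S$.

If $S$ has no top, apply this result to $S\oplus1$, whose ideal lattice contains $\Id S$ as an interval.
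\end{proof}

An interval $[L,\CL]$ is coherent exactly when any two of its compact elements have a compact meet.

\begin{corollary}[Coherent principal intervals]\label{cor:coherence}
Every bounded distributive lattice having a recursive presentation with computable meets is the lattice of finitely axiomatizable members of a coherent interval $[L,\CL]$, with $L$ finitely axiomatizable. The set
\[
\{\theta\in\CL:[\MCL+\theta,\CL]\text{ is coherent}\}
\]
is $\Pi^0_4$-complete.
\end{corollary}
\begin{proof}
The first assertion is a case of Theorem~\ref{thm:principal}. For the second, put $L=\MCL+\theta$. Coherence says that for all $\varphi,\psi\in\CL$ there is $\eta$ with $L+\eta=(L+\varphi)\cap(L+\psi)$. Equality of recursively enumerable sets is $\Pi^0_2$, so this condition is $\Pi^0_4$.

For a recursively enumerable $W\subseteq\mathbb N$, put $Z=\mathbb N\setminus W$. Let $T(W)$ consist of the finite subsets of $Z$ and the three sets
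\[
Z\cup\{+\},\qquad Z\cup\{-\},\qquad Z\cup\{+,-\}.
\]
This is a semilattice under union. It is distributive: a finite subset of $Z$ is decomposed element by element, and each of the other sets according to its signs. Letting a finite $F\subseteq\mathbb N$ name $F\setminus W$ gives a recursive presentation, uniformly in $W$. The first two displayed sets have a meet in $T(W)$ exactly when $Z$ is finite. Thus $T(W)$ is a lattice if and only if $W$ is cofinite.

Cofiniteness is $\Sigma^0_3$-complete \cite[Chapter~IV]{Soare}. So for each $\Pi^0_4$ set $X$ there are uniformly recursively enumerable sets $W_{n,i}$ such that $n\in X$ if and only if every $W_{n,i}$ is cofinite. Form the direct sum, with finite supports, of the $T(W_{n,i})$ for $i\in\mathbb N$, and adjoin a new top. The result $S_n$ is distributive and effectively top-coherent, uniformly in $n$. It is a lattice exactly when $n\in X$. Theorem~\ref{thm:principal} computes $\theta_n$ with $[\MCL+\theta_n,\CL]\cong\Id S_n$, which is the required reduction.
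\end{proof}

\begin{corollary}[The elementary theory]\label{cor:theory}
The first-order theory of $\lattice$ is many-one equivalent to true second-order arithmetic.
\end{corollary}
\begin{proof}
The members of $\lattice$ form an arithmetically defined family of sets of formulas, which gives one reduction.

For the other, associate a graph with each interval. Its vertices are the atoms. Two distinct atoms are adjacent if they are the only atoms below some join-irreducible element. Atoms are compact, so the graph is countable. By compactness and distributivity, every set of atoms is exactly the set of atoms below its join. Monadic second-order statements about the graph are therefore first-order statements in $\lattice$ about the endpoints of the interval.

Every countable graph arises in this way: apply Theorem~\ref{thm:arbitrary} to the lattice of downsets of its vertex--edge incidence poset. So the monadic second-order theory of countable graphs reduces to the theory of $\lattice$. The structure $(\mathbb N,+,\cdot)$ is first-order interpretable in a countable graph, and is characterized by one monadic second-order sentence. Hence true second-order arithmetic reduces to that theory as well.
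\end{proof}

\section{Scope and further problems}\label{sec:scope}

Theorems~\ref{thm:finite} and~\ref{thm:arbitrary} describe all intervals, all principal intervals, and all intervals with finitely axiomatizable endpoints. They do not describe all principal intervals of finitely axiomatizable logics: Theorem~\ref{thm:principal} settles only the prompt case and the case of direct squares.

The remaining class lies strictly between the effectively top-coherent lattices and the recursively presented ones. Indeed, the logics $\MCL+\mathrm{Ser}+\mathrm{IA}$ and $\MCL+\mathrm{Ser}+\mathrm{Det}$ have join \CL\ and a noncompact meet \cite[Theorem~6.4]{WD}. So $\lattice$ itself is not effectively top-coherent. By Theorem~\ref{thm:principal}, the recursively presented lattice $\lattice\times\lattice$ is then not of the form $[L,\CL]$ for any finitely axiomatizable $L$.

\begin{problem}[Logics that are not prompt]
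Which lattices are isomorphic to $[L,\CL]$ for a finitely axiomatizable logic $L$ that is not prompt?
\end{problem}

\begin{problem}[Intervals that games cannot distinguish]
All the logics in our realizations are game-complete. Does every recursively presented lattice also occur as an interval with finitely axiomatizable endpoints whose members all have the same game frames as \CL?
\end{problem}

\end{document}
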